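# Hybrid Combinatorial Bandits with Relative Bias Information: Minimax Regret without Optimism

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for hybrid combinatorial bandits with probabilistically triggered arms (CMAB-T) benefit from an arm's offline data only if its bias is small. Yet logs can be wrong about every arm and still be right about how the arms compare. We determine the value of such data. For every system of bounds on individual biases and on pairwise differences of biases, and every profile of offline sample sizes, we characterize the minimax regret up to logarithmic factors. The characterization is through a block version of the fat-shattering dimension, and it also covers purely ordinal information. Suppose there are $m$ arms, at most $K$ are triggered per round, and the offline data give only their ranking. Then the minimax regret over $T$ rounds is $\tilde\Theta(\min\{\sqrt{mKT},\,KT^{2/3}\})$, however large the bias is. In the same setting, every algorithm that passes valid upper confidence bounds to its oracle can suffer linear regret. Our algorithm instead uses multiplicative weights. It runs in polynomial time, calls an arbitrary approximation oracle once per round, and tolerates errors of unknown size in the bias information.

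## 1 Introduction

In CMAB-T, a learner chooses a combinatorial action, observes the base arms that it happens to trigger, and receives a possibly nonlinear reward (Chen et al., 2016; Wang and Chen, 2017). Applications include ranking, routing and influence maximization. Learning from scratch costs regret of order $\sqrt{mKT}$, which is a vacuous guarantee when $m>KT$.

Zhou et al. (2025) introduced hybrid CMAB-T to reduce this cost with offline data. Following Cheung and Lyu (2024), they assume a known bound $V_i$ on the bias of each arm. Their gap-independent saving disappears once the $V_i$ exceed roughly $\sqrt{m/(KT)}$. Their motivating example, however, is a change of product or of user preferences. Such a change can move all means by a constant while leaving the relations among them almost intact. A more popular product raises every click rate, and the better placements remain better. Per-arm bounds cannot express this.

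Using relations between arms raises a difficulty that is absent from the per-arm model. Suppose we know that $\mu_1\le\dots\le\mu_m$. Observing that arm $j$ is poor rules out all lower arms, so we would like to search by bisection. But the learner reaches arms only through an approximation oracle and a random triggering process. An oracle that is given upper confidence bounds may test the arms from the bottom up, one at a time. This leads to two questions:

*(1) What is the optimal regret when offline data constrain the online means only relative to one another?*

*(2) Can it be attained efficiently under the standard CMAB-T conditions?*

We answer both.

**Problem Formulation.** We summarize the offline information by a *transfer set*, defined by inequalities $\mu_i-\mu_j\le d_{ij}$ that need not be symmetric. This covers per-arm bias bounds, unknown common shifts, monotone biases, and exact, approximate or partial rankings.

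**Algorithm Design.** We propose *hybrid CMW* (combinatorial multiplicative weights). It keeps a weight for each claim of the form "arm $i$ has mean at least $l$". Its index for an arm may lie below the true mean, but the total shortfall over time is small for every arm.

**Theoretical Analysis.** We define a quantity $\Psi(\mathcal F)$ for each transfer set $\mathcal F$ and prove matching upper and lower regret bounds in terms of it (Theorems 1 and 2). We deduce the minimax regret for every bias matrix and sample profile (Theorem 3). We also show that confidence bounds cannot attain these rates (Theorem 4).

**Examples.** We compute the rates in several models. In particular, a ranking alone makes the dependence on $m$ logarithmic (Corollary 1).

## 2 Related Work

**Online Bandits.** Wang and Chen (2017) proved the $\tilde O(\sqrt{mKT})$ bound for CMAB-T. Kveton et al. (2015) gave a matching lower bound using perfectly correlated blocks of arms, a device we reuse. Optimistic algorithms can remove the dependence on $m$ under linear or Lipschitz structure (Liu et al., 2023; Nika et al., 2020). For general function classes, the contextual semi-bandit bound of Qin and Zhang (2026) keeps the factor $\sqrt m$.

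For single-arm actions, monotonicity gives $T^{2/3}$ rates in pricing (Kleinberg and Leighton, 2003) and in isotonic contextual bandits (Chatterjee and Sen, 2021). Carlsson et al. (2026) study latent partial orders. In these problems the learner can select any arm directly. Threshold classes are known to have large eluder dimension but small star number (Li et al., 2022), and general methods can exploit a small star number (Foster et al., 2021). Those methods solve a minimax problem over the whole action space, and they pay a separate estimation factor.

**Offline Bandits.** Liu et al. (2025) learn a combinatorial action from unbiased logs under coverage conditions, with no online phase.

**Hybrid Bandits.** Shivaswamy and Joachims (2012) treat unbiased history. Cheung and Lyu (2024) obtain tight rates under per-arm bias bounds, including for linear semi-bandits. Zhou et al. (2025) extend that approach to CMAB-T and are the closest work to ours. Han et al. (2026) use directional bias information in linear bandits. We know of no earlier minimax characterization under relative or ordinal information.

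**Techniques.** Unnormalized multiplicative weights go back to Winnow (Littlestone, 1988). Raising the weight of a hypothesis whose optimism is being ignored appears in apple tasting (Chase and Mehalel, 2024), and a related bonus appears in feel-good Thompson sampling (Zhang, 2022). Lemma 2 uses the exponential shifts of Miller et al. (2013). Our new ingredients are the index, the block width, and the lemma that connects them.

## 3 Problem Setup

We write $x_+=\max\{x,0\}$, and $\vee,\wedge$ for coordinatewise maximum and minimum. The notations $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $mT$.

There are $m$ base arms. In round $t$ the learner picks an action $S_t\in\mathcal S$. Independently of the past and of the offline data, the environment draws $X\in[0,1]^m$ from a distribution with mean $\mu^{\rm on}$. The coordinates of $X$ may be dependent. The action triggers a random set $\tau\subseteq[m]$, and the learner observes $\tau$, the outcomes $(X_j)_{j\in\tau}$ and a reward.

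We assume $|\tau|\le K$ for a known integer $K\le m$. This is weaker than bounding the number of arms that an action could ever trigger. Let $p_j^S$ be the unknown probability that $S$ triggers $j$. As in Zhou et al. (2025), triggering does not bias an outcome:
$$\mathbb E[X_j\mathbf 1\{j\in\tau\}]=p_j^S\mu_j^{\rm on}.$$
The expected reward of $S$ is $r_S(\mu^{\rm on})$, where $r_S:[0,1]^m\to[0,\infty)$.

The offline data contain $N_i\ge0$ independent observations of arm $i$, with values in $[0,1]$ and mean $\mu_i^{\rm off}$. Observations of different arms may be dependent, as they are when logged in the same round.

**Bias control.** Add a dummy index $0$, at which every mean or bias vector equals $0$. Let $\gamma=\mu^{\rm on}-\mu^{\rm off}$. A *bias matrix* is an array $V_{ij}\in[0,\infty]$ such that
$$\gamma_i-\gamma_j\le V_{ij}\qquad\text{for all } i,j\in\{0,\dots,m\}.\tag{1}$$
The model of Zhou et al. has $V_{i0}=V_{0i}=V_i$ and all other entries infinite. To treat (1) and rankings together, we use the following notion.

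**Definition 1 (Transfer set).** A transfer set is a nonempty subset of $[0,1]^m$ of the form
$$\mathcal F=\{\mu:\ \mu_i-\mu_j\le d_{ij}\ \text{ for all } i,j\in\{0,\dots,m\}\}.$$

The learner builds $\mathcal F$ from the offline data. We replace each $d_{ij}$ by $\max_{\mu\in\mathcal F}(\mu_i-\mu_j)$, which is a shortest-path computation. Then $d_{ii}=0$ and $d_{ij}\le d_{ir}+d_{rj}$. On $\mathcal F$, coordinate $i$ ranges over $[a_i,b_i]$, where $a_i=-d_{0i}$ and $b_i=d_{i0}$.

*Remark 1.* Cheung and Lyu (2024) show that some information about the bias is needed to outperform UCB. Here that information is $\mathcal F$. It need not bound the bias of any arm.

**Approximation oracle.** Let $\mathrm{opt}(x)=\sup_S r_S(x)<\infty$. Given $x\in[0,1]^m$, the oracle returns an action $S$ that satisfies $r_S(x)\ge\alpha\,\mathrm{opt}(x)$ with probability at least $\beta$.

**Definition 2 (Regret).** $\mathrm{Reg}(T)=\alpha\beta T\,\mathrm{opt}(\mu^{\rm on})-\mathbb E\sum_{t=1}^T r_{S_t}(\mu^{\rm on})$.

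We use the two standard conditions of Wang and Chen (2017).

**Condition 1 (Monotonicity).** If $x\le x'$, then $r_S(x)\le r_S(x')$ for every $S$.

**Condition 2 (1-norm TPM bounded smoothness).** For every $S$ and every $x\in[0,1]^m$,
$$|r_S(x)-r_S(\mu^{\rm on})|\le B\sum_j p_j^S\,|x_j-\mu_j^{\rm on}|.$$

## 4 The Hybrid CMW Algorithm

A *claim* $(i,l)$ asserts that $\mu_i^{\rm on}\ge l$. Within $\mathcal F$, it implies $\mu_j^{\rm on}\ge l-d_{ij}$ for every $j$. Let $\kappa_{ii}=1$ and $\kappa_{ij}=1/K$ for $i\ne j$, and let
$$k(\varepsilon)=\min\big\{K,\ |\{i: b_i-a_i\ge\varepsilon\}|\big\}.$$

---

**Algorithm 1: Hybrid CMW**

**Input:** transfer set $\mathcal F$, bound $K$, horizon $T$, oracle.

Create the claims $(i,l)$ with $i\in[m]$ and $l=b_i-n/(KT)$ for $n=0,\dots,2KT$. Give them equal weights $w_{il}$ summing to $1$. Set $\varepsilon=T^{-1/2}$.

For $t=1,\dots,T$:

1. For each arm $j$, let $v_j$ be the smallest $v\ge a_j$ such that $\sum_{i,l}w_{il}\kappa_{ij}(l-d_{ij}-v)_+\le1$. Set
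$$y_{ilj}=(l-d_{ij}-v_j)_+,\qquad x_j=v_j+\tfrac12\sum_{i,l}w_{il}\kappa_{ij}y_{ilj}^2 .$$
2. While $\sum_{i,l}w_{il}(l-v_i-\varepsilon)_+>\varepsilon^2k(\varepsilon)T$, double $\varepsilon$.
3. Play $S_t=\mathrm{Oracle}(x)$ and observe $(X_j)_{j\in\tau}$.
4. Update $w_{il}\leftarrow w_{il}(1+e_{il})(1+u_{il})$, where
$$e_{il}=\frac18\sum_{j\in\tau}\kappa_{ij}\,y_{ilj}\Big(X_j-v_j-\frac{y_{ilj}}2\Big),\qquad u_{il}=\frac{(l-v_i-\varepsilon)_+}{\varepsilon T}.$$

---

The *evidence* $e_{il}$ compares the squared error of a claim's implications with that of the baseline $v$. Evidence from other arms is discounted by $1/K$, because $K$ outcomes in one round may share the same noise. The *promotion* $u_{il}$ rewards a claim that lies above the baseline, whether or not its arm was triggered.

The index $x$ makes the total weight behave as a budget. When $\mu^{\rm on}\in\mathcal F$, triggering arm $j$ changes the total weight by at most $(\mu_j^{\rm on}-x_j)/8$ in expectation. Overestimation therefore spends weight. Underestimation cannot last, because a true claim that stays above the baseline gains weight exponentially. Step 2 limits how much weight promotion can add.

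Each round takes $\tilde O(m^2KT)$ arithmetic operations and one oracle call. The algorithm does not use $B$, the reward functions or the triggering probabilities.

## 5 Theoretical Analysis

We state and discuss the results here. All proofs are in the appendix.

### 5.1 Regret for a Given Transfer Set

**Definition 3 (Block width).** Let $\mathcal F\subseteq\mathbb R^m$. Disjoint blocks $G_1,\dots,G_s\subseteq[m]$ are *$\varepsilon$-shattered* if there is a $z\in\mathbb R^m$ such that, for every $\theta\in\{0,1\}^s$, some $\mu\in\mathcal F$ satisfies, for all $g$ and all $i\in G_g$,
$$\mu_i\ge z_i+\varepsilon\ \text{ if }\theta_g=1,\qquad \mu_i\le z_i\ \text{ if }\theta_g=0.$$
The width $W_{\mathcal F}(\varepsilon)$ is the largest value of $\sum_g|G_g|$ over $\varepsilon$-shattered families whose blocks have size at most $K$. Define
$$\psi(\varepsilon,W)=\min\Big\{\varepsilon (K\wedge W)T,\ \sqrt{(K\wedge W)\,WT}\Big\},\qquad \Psi(\mathcal F)=\sup_{\varepsilon>0}\psi\big(\varepsilon,W_{\mathcal F}(\varepsilon)\big).$$

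For $K=1$, the width is the fat-shattering dimension of Kearns and Schapire (1994). It acts as the effective number of arms at accuracy $\varepsilon$. For $\mathcal F=[0,1]^m$ we recover the online rate $\Psi=\min\{KT,\sqrt{mKT}\}$.

**Theorem 1 (Upper bound).** *Assume Conditions 1 and 2. Let $\mathcal F$ be any transfer set, and let $\zeta=\min_{\mu\in\mathcal F}\|\mu-\mu^{\rm on}\|_\infty$. With any $(\alpha,\beta)$-oracle, hybrid CMW satisfies*
$$\mathrm{Reg}(T)\le B\Big(52\log(10m)\log(9mK^2T^2)\,\Psi(\mathcal F)+5KT\zeta+12\Big).$$

The algorithm does not know $\zeta$ and never computes the width. If the bias information is correct, then $\zeta=0$.

**Theorem 2 (Lower bound).** *Let $\mathcal F$ be any transfer set that meets $[1/3,2/3]^m$, and fix $B,K,T$ and the law of the offline data. There are actions, triggering rules and rewards satisfying Conditions 1 and 2, with $\alpha=\beta=1$, for which every algorithm has*
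$$\mathrm{Reg}(T)\ge B\,\Psi(\mathcal F)/400$$
*under some online distribution with mean in $\mathcal F$.*

The two bounds thus match for each such $\mathcal F$, up to logarithmic factors and an additive $O(B)$. The lower bound allows unlimited computation. The condition involving $[1/3,2/3]^m$ excludes sets that force the outcomes to have small variance.

### 5.2 Finite Offline Data

Let $\sigma_i=\min\{1,N_i^{-1/2}\}$. Bias and sampling error are described by the two sets
$$\mathcal P_V=\{\gamma\in[-1,1]^m:\ \text{(1) holds}\},\qquad \mathcal Q_N=\prod_i[0,\sigma_i].$$

**Theorem 3 (Minimax regret of hybrid CMAB-T).** *Fix any bias matrix $V$ and sample sizes $N_1,\dots,N_m$, and let $\Psi^*=\max\{\Psi(\mathcal P_V),\Psi(\mathcal Q_N)\}$. On every instance satisfying (1) and Conditions 1 and 2, hybrid CMW with the transfer set of Appendix D has*
$$\mathrm{Reg}(T)=O\big(B\Psi^*\log^{5/2}(3mT)+B\big).$$
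*Conversely, there are actions, triggering rules and rewards, with $\alpha=\beta=1$, for which every algorithm has $\mathrm{Reg}(T)\ge B\Psi^*/800$ on some such instance.*

The two sources of error contribute separately. More offline data reduce $\Psi(\mathcal Q_N)$, whereas $\Psi(\mathcal P_V)$ remains even with infinite logs. The latter can be far below the online rate when all biases are of constant size, provided that few of them can vary independently.

### 5.3 Failure of Confidence Bounds

Call an algorithm *optimistic for $\mathcal F$* if it plays the oracle's answer to a vector $x_t\in[0,1]^m$ with the following property. There are numbers $\delta_t$ with $\sum_t\delta_t\le1/2$ such that $\Pr[x_t\not\ge\mu^{\rm on}]\le\delta_t$ whenever $\mu^{\rm on}\in\mathcal F$. This class contains hybrid CUCB with valid bias bounds. It also contains every refinement of its confidence bounds that remains valid in this sense.

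**Theorem 4.** *Let $\mathcal F=\{\mu\in[0,1]^m:\mu_1\le\dots\le\mu_m\}$, let $K$ divide $m$, and fix the law of the offline data. There is an instance with mean in $\mathcal F$, satisfying Conditions 1 and 2, with an exact oracle and noiseless outcomes, on which every algorithm that is optimistic for $\mathcal F$ has*
$$\mathrm{Reg}(T)\ge \tfrac14BK\min\{T,\ m/K-1\}.$$

For $m=K(T+1)$ this regret is linear in $T$. On the same instance, hybrid CMW has regret $\tilde O(BKT^{2/3})$, as we show next.

## 6 Examples

**Ranking information.** Relabel the arms in increasing order of an offline score, such as the empirical mean. Suppose that we trust a comparison only when the two ranks differ by at least $q\ge1$. This gives
$$\mathcal F_q=\{\mu\in[0,1]^m:\ \mu_i\le\mu_j\text{ whenever }j-i\ge q\}.$$

**Corollary 1.** *Over CMAB-T problems with $\mu^{\rm on}\in\mathcal F_q$, the minimax regret is*
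$$\tilde\Theta\Big(B\min\big\{KT,\ \sqrt{mKT},\ (K+q)^{1/3}(KT)^{2/3}\big\}\Big).$$
*For arbitrary $\mu^{\rm on}$, hybrid CMW pays at most an additional $5BKT\max_{j-i\ge q}(\mu_i^{\rm on}-\mu_j^{\rm on})_+$.*

For example, let $\mu_i^{\rm on}=f(\mu_i^{\rm off})$ for an unknown nondecreasing $f$, which may be discontinuous. Once the logs sort the offline means correctly, the regret is $\tilde O(BKT^{2/3})$. Rank errors of $O(K)$ positions leave this rate unchanged.

**Bias matrices.** Let $N_i=N\ge1$ for all $i$. In each case below, Theorem 3 gives minimax regret $\tilde\Theta(B\min\{KT,\sqrt{mKT},R\})$, up to an additive $O(B)$.

| Information about the bias | $R$ |
|---|---|
| Each bias is at most $V\le1$ in absolute value | $KTV+KT/\sqrt N$ |
| The bias is constant on each of $n$ equal groups, and of any size | $K\sqrt{nT}+KT/\sqrt N$ |
| The bias is monotone along a known ordering, and of any size | $KT^{2/3}+KT/\sqrt N$ |

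The first row is the previously studied model. In the other two rows, and in Corollary 1, valid per-arm bias bounds are of constant size and give no improvement in the rate.

## 7 Conclusion

We characterized the minimax value of offline data in CMAB-T under arbitrary bounds on biases and their pairwise differences. Heavily biased data can make the dependence on the number of arms logarithmic. This gain is out of reach for upper confidence bounds, but it needs no stronger oracle.

Our lower bounds are worst-case over rewards and use correlated outcomes, so particular rewards or independent arms may allow smaller regret. We leave these refinements open, along with gap-dependent bounds.

## References

- E. Carlsson, N. Mwai and F. D. Johansson. Latent order bandits. arXiv:2605.07304, 2026.
- Z. Chase and I. Mehalel. Deterministic apple tasting. arXiv:2410.10404, 2024.
- S. Chatterjee and S. Sen. Regret minimization in isotonic, heavy-tailed contextual bandits via adaptive confidence bands. arXiv:2110.10245, 2021.
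- W. Chen, Y. Wang, Y. Yuan and Q. Wang. Combinatorial multi-armed bandit and its extension to probabilistically triggered arms. *JMLR*, 2016.
- W. C. Cheung and L. Lyu. Online bandits with (biased) offline data: Adaptive learning under distribution mismatch. arXiv:2405.02594, 2024.
- D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- Z. Han, R. Lin, Z. Ding and J. Zhang. Direction-aware offline-to-online learning in linear contextual bandits. arXiv:2604.24016, 2026.
- M. Kearns and R. Schapire. Efficient distribution-free learning of probabilistic concepts. *JCSS*, 1994.
- R. Kleinberg and T. Leighton. The value of knowing a demand curve. *FOCS*, 2003.
- B. Kveton, Z. Wen, A. Ashkan and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*, 2015.
- G. Li, P. Kamath, D. Foster and N. Srebro. Understanding the eluder dimension. *NeurIPS*, 2022.
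- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- X. Liu et al. Contextual combinatorial bandits with probabilistically triggered arms. *ICML*, 2023.
- X. Liu et al. Offline learning for combinatorial multi-armed bandits. arXiv:2501.19300, 2025.
- G. Miller, R. Peng and S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.
- A. Nika, S. Elahi and C. Tekin. Contextual combinatorial volatile multi-armed bandit with adaptive discretization. *AISTATS*, 2020.
- H. Qin and C. Zhang. Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686, 2026.
- P. Shivaswamy and T. Joachims. Multi-armed bandit problems with history. *AISTATS*, 2012.
- Q. Wang and W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. *NeurIPS*, 2017.
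- T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM J. Math. Data Sci.*, 2022.
- K. Zhou, T. Zhang, W. Chen and F. Kong. Hybrid combinatorial multi-armed bandits with probabilistically triggered arms. arXiv:2512.21925, 2025.

# Appendix

## A Technical Lemmas

Fix a transfer set $\mathcal F$. Write $W=W_{\mathcal F}$ and $L=2\log(10m)$. Both $W$ and $k$ are nonincreasing. The closure properties in the first lemma are standard for difference constraints.

**Lemma 1.** *The set $\mathcal F$ is convex and contains $a$ and $b$. If $\mu,\nu\in\mathcal F$ and $\varepsilon\ge0$, then $\mu\vee\nu$ and $\mu\wedge(\nu+\varepsilon\mathbf 1)$ belong to $\mathcal F$. Moreover, $k(\varepsilon)=K\wedge W(\varepsilon)$.*

*Proof.* Convexity is clear, and the triangle inequality gives $a,b\in\mathcal F$. On vectors indexed by $\{0,\dots,m\}$, the inequalities $\mu_i-\mu_j\le d_{ij}$ are preserved by maxima, minima and adding a constant. The two stated operations also leave coordinate $0$ equal to $0$.

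Every arm in an $\varepsilon$-shattered block has $b_i-a_i\ge\varepsilon$. Conversely, any single block of such arms is shattered by $a$ and $b$. This proves the last assertion. ∎

The next lemma converts local bounds on weights into a bound by the width.

**Lemma 2.** *Let $z\in\mathbb R^m$, $\omega\in[0,1]^m$, $\varepsilon>0$ and $J=\{i:\omega_i>0\}$. Suppose that (i) holds for every $r\in J$, or that (ii) holds for every $r\in J$:*

*(i) $a_r\le z_r\le b_r-\varepsilon$, and $\sum_{i:\ z_i-d_{ir}\ge z_r-\varepsilon}\omega_i\le K$;*

*(ii) $a_r+\varepsilon\le z_r\le b_r$, and $\sum_{i:\ z_r-d_{ri}\ge z_i-\varepsilon}\omega_i\le K$.*

*Then $\sum_i\omega_i\le4W(\varepsilon/L)$.*

*Proof.* The reflection $\mu\mapsto\mathbf 1-\mu$ preserves the width and transposes $(d_{ij})_{i,j\ge1}$. It turns (ii) for $z$ into (i) for $\mathbf 1-z$. So assume (i) and $J\neq\emptyset$, and put $\delta=\varepsilon/L\le\varepsilon/2$.

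Draw independent exponential variables $(\xi_r)_{r\in J}$ with mean $\delta$, and set $c_{ir}=z_r-\xi_r+d_{ir}$. For $r\in J$, define the disjoint sets
$$G_r=\{i\in J:\ c_{ir}+\delta\le c_{ir'}\ \text{ for all } r'\in J\setminus\{r\}\}.$$
For every real $x$ we have $\Pr[\xi_r\ge x+\delta]\ge e^{-1}\Pr[\xi_r\ge x]$. Conditioning on the other variables therefore gives, for $i\in J$,
$$\Pr[i\in G_r]\ge e^{-1}\Pr\big[c_{ir}=\min_{r'}c_{ir'}\big].$$
Summing over $r$, each $i\in J$ lies in some $G_r$ with probability at least $e^{-1}$. Also $\Pr[\max_r\xi_r>\varepsilon/2]\le me^{-L/2}=1/10$. Since $e^{-1}-1/10>1/4$, there is a realization with
$$\max_r\xi_r\le\varepsilon/2\qquad\text{and}\qquad\sum_r\sum_{i\in G_r}\omega_i\ge\frac14\sum_i\omega_i .$$
Fix this realization.

If $i\in G_r$, then $c_{ir}\le c_{ii}\le z_i$, so $z_i-d_{ir}\ge z_r-\varepsilon$. By (i) and $\omega_i\le1$,
$$\sum_{i\in G_r}\omega_i\le K\wedge|G_r|.$$

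We now show that the sets $G_r$ are $\delta$-shattered. For $\theta\in\{0,1\}^J$ and $i\in[m]$, put
$$f_i^\theta=\frac\varepsilon2+\min_{r\in J}(c_{ir}+\delta\theta_r).$$
The triangle inequality gives $f_i^\theta-f_j^\theta\le d_{ij}$ for $i,j\in[m]$. Also $f_i^\theta\ge\min_r(a_r+d_{ir})\ge a_i$. Hence $f^\theta\wedge b\in\mathcal F$. For $i\in J$ we have $f_i^\theta\le\varepsilon/2+z_i+\delta\le b_i$, so taking the minimum with $b$ does not change these coordinates. Finally, $f_i^\theta=f_i^0+\delta\theta_r$ for $i\in G_r$, which proves shattering.

Trimming each $G_r$ to at most $K$ arms gives $W(\delta)\ge\sum_r(K\wedge|G_r|)\ge\frac14\sum_i\omega_i$. ∎

## B Proof of Theorem 1

Write $\mu=\mu^{\rm on}$, $\Psi=\Psi(\mathcal F)$, $\Lambda=\log(9mK^2T^2)>2$ and $p_{tj}=p_j^{S_t}$. Let $\mathbb E_t$ denote expectation given the past and $S_t$. Let $\varepsilon_t$ be the value of $\varepsilon$ after line 2 of the algorithm in round $t$. We omit the subscript $t$ within a single round.

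### Step 1. Basic properties

Let $A_j=\sum_{i,l}w_{il}\kappa_{ij}y_{ilj}$. By the definition of $v_j$ and continuity,
$$0\le A_j\le1,\qquad\text{and}\qquad A_j=1\ \text{ unless } v_j=a_j.\tag{2}$$
Since $l-d_{ij}\le b_i-d_{ij}\le b_j$, we have $v_j\le b_j$ and $y_{ilj}\le b_j-v_j$. Together with (2), this gives $a_j\le v_j\le x_j\le b_j$. In particular, $x$ is a valid oracle input.

We also have $|X_j-v_j-y_{ilj}/2|\le1$ and $\sum_{j\in\tau}\kappa_{ij}\le2$. Thus $|e_{il}|\le1/4$. As $0\le u_{il}\le1$, all weights stay positive.

Finally, every action has $\sum_jp_j^S\le K$, and so
$$\sum_{j:\ b_j-a_j\ge s}p_j^S\le k(s)\qquad\text{for all } s>0.\tag{3}$$

### Step 2. The tolerance stays bounded

Let $\bar\varepsilon$ be the smallest number of the form $2^nT^{-1/2}$, $n\ge0$, such that
$$k(\bar\varepsilon)=0\qquad\text{or}\qquad4W(\bar\varepsilon/L)\le\bar\varepsilon^2k(\bar\varepsilon)T.$$
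Since $k(\varepsilon)=0$ for $\varepsilon>1$, we have $\bar\varepsilon\le2$. Any pair $(z,\omega)$ that satisfies the hypotheses of Lemma 2 at scale $\bar\varepsilon$ obeys
$$\sum_i\omega_i\le\bar\varepsilon^2k(\bar\varepsilon)T.\tag{4}$$
Indeed, if $k(\bar\varepsilon)=0$ the hypotheses force $J=\emptyset$, and otherwise the lemma gives (4).

In any round, take $z=v$ and $\omega_i=\sum_lw_{il}(l-v_i-\bar\varepsilon)_+$. Then $\omega_i\le A_i\le1$, and $\omega_i>0$ implies $a_i\le v_i<b_i-\bar\varepsilon$. If $v_i-d_{ir}\ge v_r-\bar\varepsilon$, then $(l-v_i-\bar\varepsilon)_+\le y_{ilr}$. Since $\kappa_{ir}\ge1/K$, the sum of $\omega_i$ over such $i$ is at most $KA_r\le K$.

So hypothesis (i) holds. By (4), the algorithm never doubles $\varepsilon$ when it equals $\bar\varepsilon$. Hence $\varepsilon_t\le\bar\varepsilon$ in every round.

Next we show that
$$M:=T\sup_{0<s\le\bar\varepsilon}s\,k(s)\le2L\Psi.\tag{5}$$
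If $s\le T^{-1/2}$, then $sk(s)T\le\sqrt{k(s)W(s)T}$, so $sk(s)T\le\Psi$.

Otherwise, choose $\varepsilon=2^nT^{-1/2}$ with $\varepsilon<s\le2\varepsilon$, and put $\delta=\varepsilon/L$. As $\varepsilon<\bar\varepsilon$, we have $\varepsilon^2k(\varepsilon)T<4W(\delta)$. Therefore
$$\varepsilon k(\varepsilon)T\le\min\Big\{L\delta k(\delta)T,\ 2\sqrt{k(\delta)W(\delta)T}\Big\}\le L\Psi.$$
Since $sk(s)\le2\varepsilon k(\varepsilon)$, this proves (5).

### Step 3. The total weight controls the signed error

Let $Z_t$ be the total weight at the start of round $t$. The definition of $x_j$ and the stopping rule in line 2 give
$$Z_{t+1}\le Z_t+\frac18\sum_{j\in\tau}\big[A_j(X_j-v_j)-(x_j-v_j)\big]+\frac54\varepsilon_tk(\varepsilon_t).\tag{6}$$
Each bracket is at most $1$, and $\varepsilon k(\varepsilon)\le K$. So $Z_{T+1}\le3KT$ always. There are at most $3mKT$ claims, and hence every claim satisfies
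$$\log\big(w_{T+1,il}/w_{1,il}\big)\le\Lambda.\tag{7}$$

By (2) and $a_j\le\mu_j+\zeta$,
$$A_j(\mu_j-v_j)-(x_j-v_j)=\mu_j-x_j+(1-A_j)(v_j-\mu_j)\le\mu_j-x_j+\zeta .$$
Take expectations in (6) and sum over $t$. Using $Z_1=1$, $Z_{T+1}\ge0$ and $\varepsilon_tk(\varepsilon_t)\le M/T$, we obtain
$$\mathbb E\sum_{t,j}p_{tj}(x_{tj}-\mu_j)\le8+10M+KT\zeta.\tag{8}$$

### Step 4. True claims gain weight

Choose $\mu'\in\mathcal F$ with $\|\mu'-\mu\|_\infty=\zeta\le1$. Let $l_i$ be the largest level among the claims of arm $i$ that is at most $\mu_i'-\zeta$. It exists because the lowest level is $b_i-2\le-1$. Then
$$\mu_i-l_i\le2\zeta+\frac1{KT},\qquad l_i-d_{ij}\le\mu_j'-\zeta\le\mu_j\quad\text{for all } j.\tag{9}$$

Fix the claim $(i,l_i)$, and abbreviate $y_j=y_{il_ij}$, $e=e_{il_i}$ and $u=u_{il_i}$. If $y_j>0$, then $\mu_j-v_j\ge y_j$ by (9). This and the Cauchy–Schwarz inequality give, respectively,
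$$\mathbb E_t[e]\ge\frac1{16}\sum_jp_{tj}\kappa_{ij}y_j^2,\qquad e^2\le\frac1{64}\Big(\sum_{j\in\tau}\kappa_{ij}y_j\Big)^2\le\frac1{32}\sum_{j\in\tau}\kappa_{ij}y_j^2 .$$
In the ranges found in Step 1, $\log(1+e)\ge e-e^2$ and $\log(1+u)\ge u/2$.

Put $h_{ti}=(l_i-v_{ti}-\bar\varepsilon)_+$. Since $\varepsilon_t\le\bar\varepsilon$, we have $u\ge h_{ti}/(\bar\varepsilon T)$. Summing the expected increments of the log-weight and using (7), we get for every arm $i$
$$\frac1{32}\sum_j\kappa_{ij}\,\mathbb E\sum_tp_{tj}(l_i-d_{ij}-v_{tj})_+^2\ +\ \frac1{2\bar\varepsilon T}\,\mathbb E\sum_th_{ti}\ \le\ \Lambda.\tag{10}$$

### Step 5. Underestimation

By (9), $x_{tj}\ge v_{tj}\ge a_j$ and $l_j\le b_j$,
$$(\mu_j-x_{tj})_+\le\Big[2\zeta+\frac1{KT}+\min\{\bar\varepsilon,\,b_j-a_j\}\Big]+h_{tj}.$$
Weight the bracket by the triggering probabilities of any sequence of actions, and sum over $j$ and $t$. By (3), the result is at most
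$$2KT\zeta+1+T\int_0^{\bar\varepsilon}k(s)\,ds\ \le\ H:=2KT\zeta+2+\Lambda M.$$
Here we used $k(s)\le K$ for $s\le1/(KT)$, and $Tk(s)\le M/s$ on the rest of the interval.

Note that $h_{tj}=0$ unless $b_j-a_j>\bar\varepsilon$. For any fixed action $S^*$, inequality (3) and the second term of (10) therefore give
$$\mathbb E\sum_{t,j}p_j^{S^*}(\mu_j-x_{tj})_+\le H+2\Lambda\bar\varepsilon Tk(\bar\varepsilon)\le H+2\Lambda M.\tag{11}$$

For the actions actually played, we apply Lemma 2 a second time. Take
$$z_j=l_j,\qquad\omega_j=\frac1{32\Lambda}\,\mathbb E\sum_tp_{tj}h_{tj}^2 .$$
The term $j=i$ in (10) shows that $\omega_i\le1$. If $\omega_j>0$, then $a_j+\bar\varepsilon<l_j\le b_j$. If $l_r-d_{rj}\ge l_j-\bar\varepsilon$, then $h_{tj}\le(l_r-d_{rj}-v_{tj})_+$. By (10) with $i=r$, the sum of $\omega_j$ over such $j$ is at most $K$.

Thus hypothesis (ii) holds, and (4) applies. By Cauchy–Schwarz and (3),
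$$\mathbb E\sum_{t,j}p_{tj}h_{tj}\le\sqrt{Tk(\bar\varepsilon)}\,\sqrt{32\Lambda\,\bar\varepsilon^2k(\bar\varepsilon)T}\le\sqrt{32\Lambda}\,M\le4\Lambda M.$$
Consequently,
$$\mathbb E\sum_{t,j}p_{tj}(\mu_j-x_{tj})_+\le H+4\Lambda M.\tag{12}$$

### Step 6. Regret

Conditions 1 and 2, applied through $x_t\wedge\mu$ and $x_t\vee\mu$, give
$$r_{S^*}(x_t)\ge r_{S^*}(\mu)-B\sum_jp_j^{S^*}(\mu_j-x_{tj})_+,$$
$$r_{S_t}(\mu)\ge r_{S_t}(x_t)-B\sum_jp_{tj}(x_{tj}-\mu_j)_+ .$$
Rewards are nonnegative, so the oracle guarantees $\mathbb E\,r_{S_t}(x_t)\ge\alpha\beta\,\mathbb E\,r_{S^*}(x_t)$.

Now use $(x-\mu)_+=(x-\mu)+(\mu-x)_+$ together with (8), (11) and (12):
$$\begin{aligned}\alpha\beta T\,r_{S^*}(\mu)-\mathbb E\sum_tr_{S_t}(\mu)&\le B\,(2H+6\Lambda M+10M+KT\zeta+8)\\&\le B\,(13\Lambda M+5KT\zeta+12).\end{aligned}$$
Take the supremum over $S^*$ and apply (5). ∎

## C Proof of Theorem 2

Fix $\varepsilon$ with $W=W_{\mathcal F}(\varepsilon)\ge1$, so that $\varepsilon\le1$. If there is no such $\varepsilon$, there is nothing to prove. Put $k=K\wedge W$.

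### Step 1. Blocks that can be raised separately

Merging blocks and deleting arms both preserve shattering. Start with a family attaining $W$. Greedily merge its blocks into unions of size between $k$ and $2k-1$, leaving fewer than $k$ arms unused, and trim each union to size $k$. This gives $\varepsilon$-shattered blocks $G_1,\dots,G_s$ of size $k$, with $s\ge W/(3k)$ and $s\geq 1$.

Let $\lambda^0\in\mathcal F$ witness the zero pattern, and let $\lambda^g\in\mathcal F$ witness the $g$-th unit vector. Define
$$\nu^0=\lambda^0\vee\bigvee_{1\le g<h\le s}(\lambda^g\wedge\lambda^h),\qquad\nu^g=\nu^0\vee\big(\lambda^g\wedge(\nu^0+\varepsilon\mathbf 1)\big).$$
These vectors lie in $\mathcal F$ by Lemma 1. For $i\in G_h$,
$$\nu_i^0=\max_{g\in\{0,\dots,s\}\setminus\{h\}}\lambda_i^g\le z_i\le\lambda_i^h-\varepsilon .$$
Hence $\nu^g-\nu^0$ equals $\varepsilon$ on $G_g$ and vanishes on the other blocks.

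Choose $\mu^\circ\in\mathcal F\cap[1/3,2/3]^m$, and set
$$\Delta=\frac1{24}\min\{\varepsilon,\sqrt{s/T}\},\qquad\mu^0=\frac{\mu^\circ+\nu^0}2,\qquad\mu^g=\mu^0+\frac\Delta\varepsilon(\nu^g-\nu^0).$$
Each $\mu^g$ is a convex combination of $\mu^\circ$, $\nu^0$ and $\nu^g$, so it lies in $\mathcal F$. Also $\mu^0\in[1/6,5/6]^m$.

### Step 2. The instances

For $i\in G_h$, let $X_i=\mu_i^0+\eta_h/6$, where $\eta_1,\dots,\eta_s$ are independent random signs. Under $D_0$ all signs have mean $0$. Under $D_g$ the sign $\eta_g$ has mean $6\Delta$ and the others have mean $0$. Arms outside the blocks are never triggered, and under $D_g$ they equal $\mu_i^g$. Thus $D_g$ has mean $\mu^g$ for $g=0,\dots,s$.

For $g\ge1$, action $S^{(g)}$ triggers $G_g$ and pays $B\big(k+\sum_{i\in G_g}(X_i-\mu_i^0)\big)$. Action $S^{(0)}$ triggers nothing and pays $Bk(1+\Delta/2)$. Conditions 1 and 2 hold. Under $D_g$, for each $g=0,\dots,s$, action $S^{(g)}$ is optimal and every other action has gap at least $Bk\Delta/2$.

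### Step 3. Change of measure

For later use, we allow the law of the offline data to depend on $g$, provided that its KL divergence from case $0$ to case $g$ is at most $1/16$.

Let $n_g$ be the number of plays of $S^{(g)}$. If $\mathbb E_0\sum_{g\ge1}n_g\ge T/4$, then the regret under $D_0$ is at least $Bk\Delta T/8$.

Otherwise, some $g\ge1$ has $\mathbb E_0n_g\le T/(4s)$. One observation of $\eta_g$ has divergence $-\frac12\log(1-36\Delta^2)\le36\Delta^2$. By the chain rule, the divergence between the complete histories is at most
$$\frac{9\Delta^2T}{s}+\frac1{16}\le\frac5{64}.$$
By Pinsker's inequality, their total variation distance is below $1/4$. So $\mathbb E_gn_g\le T/2$, and the regret under $D_g$ is at least $Bk\Delta T/4$.

In both cases, some instance has regret at least
$$\frac{Bk\Delta T}8\ge\frac B{192}\min\Big\{\varepsilon kT,\sqrt{kWT/3}\Big\}\ge\frac B{333}\,\psi(\varepsilon,W).$$
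Choosing $\varepsilon$ so that $\psi(\varepsilon,W)\ge\frac{333}{400}\Psi(\mathcal F)$ completes the proof. ∎

## D Proof of Theorem 3

Replace $V_{ij}$ by $\max_{\gamma\in\mathcal P_V}(\gamma_i-\gamma_j)$. The new matrix is nonnegative, has zero diagonal, satisfies the triangle inequality, and defines $\mathcal P_V$ through (1) alone.

The width is invariant under translation and monotone under inclusion. The function $\psi$ is nondecreasing in each argument. Multiplying either argument by $c\ge1$ multiplies $\psi$ by at most $c$.

**Upper bound.** Let $\hat\mu_i$ be the offline empirical mean, with $\hat\mu_i=0$ if $N_i=0$. Put $\ell=\sqrt{\log(3mKT)}\ge1$, $\rho_i=\ell\sigma_i$ and $\rho_0=0$. Run hybrid CMW with
$$\hat{\mathcal F}=\big\{\mu\in[0,1]^m:\ (\mu_i-\hat\mu_i)-(\mu_j-\hat\mu_j)\le V_{ij}+\rho_i+\rho_j\ \text{ for all } i,j\in\{0,\dots,m\}\big\}.$$
This set contains $\hat\mu$, so it is a transfer set. By Hoeffding's inequality and a union bound, $|\hat\mu_i-\mu_i^{\rm off}|\le\rho_i$ for all $i$ with probability at least $1-1/(KT)$. On that event $\mu^{\rm on}\in\hat{\mathcal F}$. Since $\zeta\le1$ always, $\mathbb E[KT\zeta]\le1$.

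To bound the width, take $\mu\in\hat{\mathcal F}$ and set
$$u=\mu-\hat\mu,\qquad\gamma_i=\min_{0\le j\le m}(u_j+\rho_j+V_{ij}).$$
The constraints defining $\hat{\mathcal F}$ give $\gamma_i\ge u_i-\rho_i$, and the choice $j=i$ gives $\gamma_i\le u_i+\rho_i$. In particular $\gamma_0=0$. The triangle inequality then shows that $\gamma\in\mathcal P_V$.

Now take a family that is $\varepsilon$-shattered by $\hat{\mathcal F}$, and delete the arms with $\rho_i>\varepsilon/4$. By the preceding paragraph, the remainder is $\varepsilon/2$-shattered by $\mathcal P_V$. Since $W_{\mathcal Q_N}(s)=|\{i:\sigma_i\ge s\}|$, we obtain
$$W_{\hat{\mathcal F}}(\varepsilon)\le W_{\mathcal P_V}(\varepsilon/2)+W_{\mathcal Q_N}\big(\varepsilon/(4\ell)\big).$$
Hence $\Psi(\hat{\mathcal F})\le8\ell\,\Psi^*$ for every data set. Apply Theorem 1 conditionally on the offline data, and use $K\le m$.

**Lower bound from the bias.** Let every offline observation equal $1/2$. The set $\mathcal F=(\frac12\mathbf 1+\mathcal P_V)\cap[0,1]^m$ is a transfer set, and every online mean in it satisfies (1). It contains $\frac12\mathbf 1+\frac12\mathcal P_V$, so $\Psi(\mathcal F)\ge\Psi(\mathcal P_V)/2$. Theorem 2 gives regret at least $B\Psi(\mathcal P_V)/800$.

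**Lower bound from sampling.** Fix $\varepsilon$ with $W=W_{\mathcal Q_N}(\varepsilon)\ge1$, and put $k=K\wedge W$. From the arms with $\sigma_i\ge\varepsilon$, form $s=\lfloor W/k\rfloor$ blocks of size $k$. Use the instances of Appendix C, Step 2, with the same formula for $\Delta$ and with $\mu^0=\frac12\mathbf 1$ and $\mu^g=\mu^0+\Delta\mathbf 1_{G_g}$.

Generate the offline data from independent draws of the online distribution, reading the $n$-th observation of every arm from the $n$-th draw. The bias is zero, so (1) holds.

Every arm in a block has $N_i\le\varepsilon^{-2}$. The offline data of $G_g$ therefore depend on at most $\varepsilon^{-2}$ signs, and their divergence is at most $36\Delta^2/\varepsilon^2\le1/16$. Step 3 of Appendix C gives regret at least $B\Psi(\mathcal Q_N)/400$ for a suitable $\varepsilon$.

Use whichever construction corresponds to the larger term in $\Psi^*$. ∎

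## E Proof of Theorem 4

Split the arms into $n=m/K$ consecutive blocks $G_1,\dots,G_n$ of size $K$. Action $S^{(g)}$ triggers $G_g$ and pays
$$B\Big(\sum_{i\in G_g}X_i+\frac{K(n-g)}{2n}\Big).$$
Conditions 1 and 2 hold. Let $\mu^g\in\mathcal F$ equal $1$ on blocks $g,\dots,n$ and $0$ elsewhere, and let outcomes equal their means. The true instance is $\mu^n$. There, every action other than $S^{(n)}$ has gap at least $BK/2$.

Let $\mathcal E_t$ be the event that all actions played before round $t$ have index less than $t$. The event $\mathcal E_1$ is certain. For $t\le n$, the vectors $\mu^t$ and $\mu^n$ agree on the first $t-1$ blocks. Therefore
$$\Pr\nolimits_{\mu^n}\big[\mathcal E_t,\ x_t\not\ge\mu^t\big]=\Pr\nolimits_{\mu^t}\big[\mathcal E_t,\ x_t\not\ge\mu^t\big]\le\delta_t .$$
If $x_t\ge\mu^t$, then $x_t$ equals $1$ on $G_t$. The oracle then strictly prefers $S^{(t)}$ to every action of larger index. Thus $\Pr_{\mu^n}[\mathcal E_t\setminus\mathcal E_{t+1}]\le\delta_t$.

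With probability at least $1/2$, the action $S^{(n)}$ is therefore not played in the first $\min\{T,n-1\}$ rounds. The bound follows. ∎

## F Proofs for Section 6

**Corollary 1.** The width of $\mathcal F_q$ vanishes for $\varepsilon>1$. We claim that for $\varepsilon\le1$,
$$\min\{m,\ (K\vee q)\lfloor1/\varepsilon\rfloor\}\ \le\ W_{\mathcal F_q}(\varepsilon)\ \le\ \min\{m,\ (K+2q)\lfloor1/\varepsilon\rfloor\}.\tag{13}$$

For the upper bound, consider a shattered family. Its thresholds $z_i$ lie in $[0,1-\varepsilon]$, which is covered by $\lfloor1/\varepsilon\rfloor$ half-open intervals of length $\varepsilon$. If $i$ and $j$ lie in different blocks and $j-i\ge q$, then $z_i+\varepsilon\le z_j$. So two arms with thresholds in the same interval either share a block or have ranks differing by less than $q$. Each interval therefore accounts for at most $K+2q$ arms.

For the lower bound, cut the arms into consecutive runs of length $K\vee q$, where the last run may be shorter. For $u\le\lfloor1/\varepsilon\rfloor$, let the means in run $u$ take values in $\{(u-1)\varepsilon,u\varepsilon\}$. Set all later means to $1$. If $K\ge q$, make each of these runs one block. Otherwise, make each of their arms a separate block. In both cases every pattern gives a vector in $\mathcal F_q$. This proves (13).

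It follows that
$$\Psi(\mathcal F_q)=\Theta\Big(\sup_{0<\varepsilon\le1}\min\big\{\varepsilon KT,\ \sqrt{mKT},\ \sqrt{K(K+q)T/\varepsilon}\big\}\Big).$$
The supremum is attained at $\varepsilon=\min\{1,((K+q)/(KT))^{1/3}\}$. Since $\frac12\mathbf 1\in\mathcal F_q$, Theorems 1 and 2 give the stated rate.

For the last assertion, define $\mu_j'=\max\{\mu_i^{\rm on}: i=j\text{ or } i\le j-q\}$. Then $\mu'\in\mathcal F_q$, so $\zeta\le\max_{j-i\ge q}(\mu_i^{\rm on}-\mu_j^{\rm on})_+$.

**The table.** A cube of side $c$ has width $m$ for $\varepsilon\le c$ and width $0$ beyond. Its value of $\Psi$ is $\min\{cKT,\sqrt{mKT}\}$. This gives $\Psi(\mathcal Q_N)$ in all rows and $\Psi(\mathcal P_V)$ in the first.

In the second row, a group cannot meet two blocks of a shattered family, and any $K\wedge(m/n)$ arms from each group form a shattered family. So the width is $\min\{m,nK\}$ for $\varepsilon\le2$ and $0$ beyond.

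In the third row, $\mathcal P_V=2\mathcal F_1-\mathbf 1$, and (13) applies with $q=1$. ∎
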